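\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E_{n,N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\codim}{codim}

\begin{document}
\title[The set of exact phase-retrievable frames]{The Dimension of the Set of Real Exact Phase-retrievable Frames for Almost All Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A phase-retrievable frame is exact if none of its proper subfamilies is phase-retrievable. Han, Juste, Li and Sun showed that $\R^n$ has such frames of every length $2n-1\le N\le n(n+1)/2$, and that they form a null set when $N\ge 2n$. We study the dimension of this set. Let $r$ be the least positive integer with $rn-\binom r2\ge N$. We construct a family of exact phase-retrievable frames of codimension $r(N-2n+1)$. We prove that no family has larger dimension if $5r<2n$, or if $n$ is large and $N\le n(n+1)/2-n^{19/10}$. For the remaining lengths we determine the codimension up to a factor $1-O(n^{-1/2})$. We also find the dimensions of the maximal phase-retrievable subspaces of any real frame, and the greatest length of a real frame with exact PR-redundancy whose largest phase-retrievable subspace has a given dimension.
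\end{abstract}
\maketitle

\section{Introduction}

Throughout the paper $H=\R^n$ and $[N]=\{1,\dots,N\}$. A \emph{frame} for $H$ is a spanning sequence $\F=\{f_j\}_{j=1}^N$, which we identify with the $n\times N$ matrix having these columns. For $\Lambda\subseteq[N]$ we write $\F_\Lambda=\{f_j\}_{j\in\Lambda}$ and $\rk\Lambda=\dim\spn\F_\Lambda$. The phase retrieval problem asks whether a signal can be recovered once the signs of its frame coefficients are lost.

\begin{defi}
A subspace $M$ of $H$ is an \emph{$\F$-PR subspace} if the numbers $|\ip{x}{f_j}|$, $j\in[N]$, determine each $x\in M$ up to sign among the vectors of $M$. The frame is \emph{phase-retrievable} if $H$ is an $\F$-PR subspace.
\end{defi}

The basic criterion is the complement property of Balan, Casazza and Edidin.

\begin{prop}[\cite{BCE}]\label{CP}
A frame for $\R^n$ is phase-retrievable if and only if $\rk\Lambda=n$ or $\rk\Lambda^c=n$ for every $\Lambda\subseteq[N]$.
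\end{prop}

Han, Juste, Li and Sun \cite{HJLS} introduced the frames in which no measurement can be spared. We use an equivalent form of their definition.

\begin{defi}
A frame has the \emph{exact PR-redundancy property} if for each $i$ there are $x,y\in H$ such that $|\ip{x}{f_j}|=|\ip{y}{f_j}|$ holds for all $j\ne i$ and fails for $j=i$. A phase-retrievable frame with this property is called \emph{exact}. We denote by $\E\subseteq\R^{n\times N}$ the set of exact phase-retrievable frames of length $N$.
\end{defi}

The first main theorem of \cite{HJLS} says that $\E$ is nonempty precisely for $2n-1\le N\le n(n+1)/2$. It is also observed there that $\E$ has measure zero for $N\ge2n$. The matrices in the existence proof have $n$ nonzero entries in each row. Even after applying invertible operators, they depend on at most $2n^2$ parameters, while the ambient space has dimension up to about $n^3/2$. This leaves the question of how large a family of exact phase-retrievable frames can be.

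By Proposition \ref{CP}, membership in $\E$ depends only on the function $\Lambda\mapsto\rk\Lambda$. Hence $\E$ is semialgebraic and has a well-defined dimension; see \cite{BCR} for the standard facts about this notion. For $n\ge2$ and $2n-1\le N\le n(n+1)/2$, put
\begin{equation}\label{param}
\begin{gathered}
g(x)=xn-\frac{x(x-1)}2,\qquad r=\min\{a\in[n]:g(a)\ge N\},\\
s=n-r,\qquad t=N-2n+1 .
\end{gathered}
\end{equation}
Then $r\ge2$ and $0\le g(r)-N\le s$. Our main result is the formula
\begin{equation}\label{formula}
\dim\E=nN-r(N-2n+1),
\end{equation}
which we prove when $5r<2n$, and also when $n$ is sufficiently large and $N\le n(n+1)/2-n^{19/10}$. Thus it holds for all but a fraction $O(n^{-1/10})$ of the admissible lengths. We do not know whether it holds for the other lengths. For those we prove the inequality $\ge$, and we show that the codimension it predicts is correct up to a factor $1-O(n^{-1/2})$. In particular, the largest families have $(1+o(1))n^3/(3\sqrt3)$ parameters, and they occur at $N\sim n^2/3$.

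The construction is given in Section 2. As in \cite{HJLS}, exactness is forced by rows with $n$ nonzero entries, but only $r$ rows are restricted. (Families of matrices with a prescribed zero pattern are studied in general in \cite{Marcott}.) The main work is the lower bound for the codimension in Section 3. Dimension counts are a standard tool for frames that fail to be phase-retrievable \cite{CEHV}, but we know of no earlier estimate for $\E$ beyond those above. The difficulty is that exactness imposes many rank conditions at once, and such conditions need not be independent. Ford \cite{Ford} defines an expected codimension for them by placing the vectors one at a time, and notes that it is too large for the Pappus configuration. We also order the vectors, but we count conditions in the normal space, where their independence can be checked.

Section 4 gives short answers to two further questions from \cite{HJLS}. It is proved there that the largest dimension of an $\F$-PR subspace is
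\[
d(\F)=\min_{\Lambda\subseteq[N]}\max\{\rk\Lambda,\rk\Lambda^c\},
\]
and that for a basis the maximal $\F$-PR subspaces take every dimension from $1$ to $d(\F)$. We determine these dimensions for an arbitrary frame and show that they can have arbitrarily large gaps. We then show, for $n/2\le k\le n$, that the greatest length of a frame with the exact PR-redundancy property and $d(\F)=k$ is $n(n+1)/2-(n-k)^2$.

We end this section with some notation. For $u\in H$ let
\[
S(u)=\{j:\ip{u}{f_j}\ne0\},\qquad Z(u)=[N]\setminus S(u).
\]
We write $uv$ for the quadratic form $x\mapsto\ip ux\ip vx$. For subspaces $A,B$ of $H$, let $AB$ be the span of the forms $uv$ with $u\in A$, $v\in B$. If $A\subseteq B$ have dimensions $a$ and $b$, then counting monomials gives
\begin{equation}\label{monomials}
\dim AH=g(a),\qquad \dim(AH+BB)=g(a)+\binom{b-a+1}2 .
\end{equation}

\begin{lem}\label{basic}
Let $\F$ be a frame for $H$.

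(i) A subspace $M$ is an $\F$-PR subspace if and only if $S(u)\cap S(v)\neq\emptyset$ for all nonzero $u,v\in M$. In this case $\rk S(u)\ge\dim M$ for all nonzero $u\in M$.

(ii) $\F$ has the exact PR-redundancy property if and only if for each $i\in[N]$ there are $u_i,v_i\in H$ with $S(u_i)\cap S(v_i)=\{i\}$. In this case the evaluation map $Q\mapsto(Q(f_j))_{j=1}^N$ sends the forms $u_iv_i$ to a basis of $\R^N$.
\end{lem}

\begin{proof}
For $u=x+y$ and $v=x-y$ we have $\ip{x}{f_j}^2-\ip{y}{f_j}^2=(uv)(f_j)$. This gives both equivalences and the last assertion. If $\rk S(u)<\dim M$, then some nonzero $v\in M$ is orthogonal to $\F_{S(u)}$, and $S(u)\cap S(v)=\emptyset$.
\end{proof}

\section{Families of Exact Phase-retrievable Frames}

In this section and the next, $n\ge2$, $2n-1\le N\le n(n+1)/2$, and $g,r,s,t$ are as in \eqref{param}.

\begin{theo}\label{construction}
The set $\E$ contains a semialgebraic set of dimension $nN-rt=sN+r(2n-1)$.
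\end{theo}

\begin{proof}
Put $e=g(r)-N$. Choose $n$-element sets $S_1,\dots,S_r$ such that no point lies in three of them, $|S_1\cap S_2|=1+e$, and every other pair has exactly one common point. This is possible because $e\le s$, and each $S_a$ then has at least $s+1-e\ge1$ points lying in no other set. The union has $rn-\binom r2-e=N$ points, and we identify it with $[N]$. Put $S_a=[N]$ for $r<a\le n$, and $S_A=\bigcup_{a\in A}S_a$. We claim that
\begin{equation}\label{hall}
|S_A\cap S_B|\ge|A|+|B|-1\qquad\text{for all nonempty }A,B\subseteq[n].
\end{equation}
First, $|S_A|\ge n+|A|-1$. For $A\subseteq[r]$ this follows from the unshared points, and otherwise from $N\ge2n-1$. If $A\cap B\neq\emptyset$, we therefore get
\[
|S_A\cap S_B|\ge|S_{A\cap B}|\ge n+|A\cap B|-1\ge|A|+|B|-1.
\]
If $A,B$ are disjoint subsets of $[r]$, then $|S_A\cap S_B|\ge|A||B|$. If they are disjoint and one of them is not contained in $[r]$, then $|S_A\cap S_B|\ge n\ge|A|+|B|$. This proves \eqref{hall}.

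Let $\mathcal P$ be the space of $n\times N$ matrices whose $a$-th row is supported in $S_a$ for every $a$. It has dimension $rn+sN$. Suppose that the columns indexed by $\Lambda$ fail to span $H$ for every matrix in $\mathcal P$. Then the sets $S_a\cap\Lambda$ have no system of distinct representatives, so Hall's theorem gives a nonempty $A$ with $|S_A\cap\Lambda|\le|A|-1$. By \eqref{hall}, this cannot happen for both $\Lambda$ and $\Lambda^c$. Hence for each partition some $n\times n$ minor taken from one side is a nonzero polynomial on $\mathcal P$. By Proposition \ref{CP}, the phase-retrievable frames form an open dense subset $\mathcal P'$ of $\mathcal P$.

Every frame in $\mathcal P'$ is exact. Indeed, each $i$ lies in some $S_a$ with $a\le r$. Deleting the $i$-th column leaves at most $n-1$ nonzero entries in row $a$, which is impossible for a phase-retrievable frame by Lemma \ref{basic}(i).

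Now consider the map $GL_n(\R)\times\mathcal P'\to\E$, $(X,F)\mapsto X^{-1}F$. Its fiber over a frame $G$ in the image is identified with the set of invertible $X$ such that $XG\in\mathcal P$. For $a\le r$, the $a$-th row of $X$ must lie in $\{u:S(u)\subseteq S_a\}$, where supports refer to $G$. This subspace is a line, since otherwise it would contain a nonzero $u$ with $|S(u)|<n$. The other rows are free, so each fiber has dimension $r+sn$. The image therefore has dimension
\[
n^2+(rn+sN)-(r+sn)=sN+r(2n-1).\qedhere
\]
\end{proof}

\begin{exam}
For $(n,N)=(4,8)$ we have $r=3$. A generic matrix of the form
\[
\begin{pmatrix}
{*}&*&*&0&*&0&0&0\\
{*}&*&0&*&0&*&0&0\\
0&0&*&*&0&0&*&*\\
{*}&*&*&*&*&*&*&*
\end{pmatrix}
\]
is an exact phase-retrievable frame. The images of these frames under invertible operators form a family of codimension $3$.
\end{exam}

\section{The Codimension of Exact Phase-retrievable Frames}

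In this section we prove that the families of Theorem \ref{construction} have the largest possible dimension for almost all lengths.

\begin{theo}\label{main}
(i) If $5r<2n$, then $\codim\E=rt$.

(ii) There is an absolute constant $n_0$ such that $\codim\E=rt$ whenever $n\ge n_0$ and $N\le n(n+1)/2-n^{19/10}$.

(iii) For all admissible $n$ and $N$ we have $\dim\E\le(s+1+2\sqrt n)N$ and
\[
(1-8/\sqrt n)\,rt\le\codim\E\le rt .
\]
\end{theo}

We need three lemmas. Let $\F\in\E$, and fix $u_i,v_i$ as in Lemma \ref{basic}(ii). For $\Lambda\subseteq[N]$ let
\[
C_\Lambda=\Big\{c\in\R^N: c_j=0\text{ for }j\notin\Lambda,\ \sum_jc_jf_j=0\Big\},\qquad C=C_{[N]},
\]
so that $\dim C_\Lambda=|\Lambda|-\rk\Lambda$. We have
\begin{equation}\label{nullity}
\dim\big(C_{Z(u)}\oplus C_{S(u)}\big)\ge t\quad(u\ne0),\qquad C_{S(u_i)}\subseteq C_{Z(v_i)} .
\end{equation}
The inequality holds because $\rk Z(u)\le n-1$ and $\rk S(u)\le n$. For the inclusion, pair a relation $c\in C_{S(u_i)}$ with $v_i$ to see that $c_i=0$. The roles of $u_i$ and $v_i$ can be interchanged.

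Identify $H\otimes\R^N$ with the $n\times N$ matrices, and define
\[
T=T(\F)=\sum_{u\in H}u\otimes C_{Z(u)}\subseteq H\otimes C .
\]

\begin{lem}\label{tangent}
$\codim\E\ge\min\{\dim T(\F):\F\in\E\}$.
\end{lem}

\begin{proof}
The set $\E$ is a finite union of semialgebraic sets on each of which the function $\rk$ does not change. One of them contains a smooth manifold of dimension $\dim\E$. Let $F(\tau)$ be a smooth curve in this manifold with $F(0)=\F$, let $u\in H$, and let $c\in C_\Lambda$ with $\Lambda=Z(u)$. The columns of $F(\tau)$ indexed by $\Lambda$ have constant rank. So $c$ extends to a smooth curve $c(\tau)$ supported in $\Lambda$ with $F(\tau)c(\tau)=0$. Differentiating and pairing with $u$ gives $\ip{u}{F'(0)c}=0$. Thus the tangent space at $\F$ is orthogonal to $T(\F)$.
\end{proof}

We shall count dimensions by Gaussian elimination. Fix an ordering of $[N]$. For a vector space $X$ and a subspace $Y\subseteq X\otimes\R^N=X^N$, let $Y_{(j)}\subseteq X$ consist of the $j$-th entries of those elements of $Y$ whose entries after $j$ vanish. Then $\dim Y=\sum_j\dim Y_{(j)}$. When $X=\R$, we call $j$ a \emph{pivot} of $Y$ if $Y_{(j)}\ne0$. Two facts are immediate.
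\begin{enumerate}
\item[(P1)] If $D\subseteq\R^N$ is a subspace and $x\otimes D\subseteq Y$, then $x\in Y_{(j)}$ for every pivot $j$ of $D$.
\item[(P2)] If $J$ is an initial segment of the ordering, then $C_\Lambda$ has exactly $\dim C_\Lambda-\dim C_{\Lambda\cap J}$ pivots outside $J$.
\end{enumerate}

\begin{lem}\label{count}
For the natural ordering put $U_j=T_{(j)}$, $h_j=\dim U_j$ and $G_j=\{i:u_iv_i\in U_jH\}$. Then
\[
\sum_jh_j=\dim T,\qquad |G_j|\le g(h_j),\qquad \sum_j|G_j|\ge Nt .
\]
\end{lem}

\begin{proof}
The second relation follows from \eqref{monomials} and the independence of the forms $u_iv_i$. By \eqref{nullity}, the spaces $C_{Z(u_i)}$ and $C_{S(u_i)}$ together have at least $t$ distinct pivots. By (P1), $u_i\in U_j$ at each pivot of the first and $v_i\in U_j$ at each pivot of the second. So each $i$ lies in at least $t$ of the sets $G_j$.
\end{proof}

Relations among vectors of small rank will be counted separately. Put
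\[
C_0=\sum_{\rk\Lambda\le s/2}C_\Lambda,\qquad z=\dim C_0,\qquad T_0=T\cap(H\otimes C_0).
\]
Choose a basis of $C_0$ in which each vector $c$ lies in some $C_\Lambda$ with $\rk\Lambda\le s/2$. Since $\F_\Lambda^\perp\otimes c\subseteq T$, we obtain
\begin{equation}\label{T0}
\dim T_0\ge(n-s/2)z=(r+s/2)z .
\end{equation}

A bar will denote the image in $\bar C=C/C_0$ or in $H\otimes\bar C$. Let $\nu(u)=\dim\bar C_{Z(u)}$. Starting from $W_0=\{0\}$, choose $w_a\notin W_{a-1}$ with $\nu(w_a)$ as large as possible, and put $W_a=W_{a-1}+\R w_a$ and $\nu_a=\nu(w_a)$. Then $\nu_1\ge\dots\ge\nu_n$, and $\nu(u)\le\nu_a$ whenever $u\notin W_{a-1}$. Finally, let
\[
\gamma_a=\dim\big(\bar T\cap(W_a\otimes\bar C)\big)-\dim\big(\bar T\cap(W_{a-1}\otimes\bar C)\big).
\]
By \eqref{T0},
\begin{equation}\label{graded}
\dim T\ge(r+s/2)z+\sum_{a=1}^n\gamma_a .
\end{equation}

The next lemma is a linear version of the shifting proof of the Erd\H os--Gallai theorem \cite{EG} on matchings in graphs.

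\begin{lem}\label{pairing}
(i) $\gamma_a\ge\nu_a$ for every $a$.

(ii) If $s\ge1$, then $\gamma_r+\gamma_{r+1}\ge t-z$.

(iii) If $2\le\kappa\le r$ and $3\kappa<2s$, then $\nu_{r+1-\kappa}+\nu_{r+\kappa}\ge t-z$.
\end{lem}

\begin{proof}
Taking the coefficient of $w_a$ maps $\bar T\cap(W_a\otimes\bar C)$ onto a subspace of $\bar C$ of dimension $\gamma_a$. This subspace contains $\bar C_{Z(u)}$ for every $u\in W_a\setminus W_{a-1}$, which proves (i). By \eqref{nullity},
\begin{equation}\label{sum}
\nu(u_i)+\nu(v_i)\ge\dim\big(\bar C_{Z(u_i)}+\bar C_{Z(v_i)}\big)\ge t-z .
\end{equation}

Since $N>g(r-1)$, there is an $i$ with $u_i,v_i\notin W_{r-1}$. If both vectors lie in $W_r$, then the second inequality in \eqref{sum} gives $\gamma_r\ge t-z$. Otherwise \eqref{sum} gives $\nu_r+\nu_{r+1}\ge t-z$. This proves (ii).

Under the assumptions of (iii), the integer
\[
g(r-1)-g(r-\kappa)=(\kappa-1)(s+1+\kappa/2)
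\]
is strictly greater than $(\kappa-1)(2\kappa+1)=\binom{2\kappa}2-1$. By \eqref{monomials}, the space $W_{r-\kappa}H+W_{r+\kappa-1}W_{r+\kappa-1}$ has dimension at most $g(r-1)<N$, so it misses some $u_iv_i$. Neither factor lies in $W_{r-\kappa}$, and one of them lies outside $W_{r+\kappa-1}$. Now apply \eqref{sum}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Theorem \ref{construction} and Lemma \ref{tangent}, it suffices to bound $\dim T$ from below for each $\F\in\E$.

If $5r<2n$, then $3r<2s$. Summing Lemma \ref{pairing} over $\kappa\le r$ gives $\gamma_1+\dots+\gamma_{2r}\ge r(t-z)$, and \eqref{graded} gives $\dim T\ge rt$. This proves (i).

For (iii), write $\dim T=(n-y)N$. Since $g$ is concave, Lemma \ref{count} gives
\[
t\le g(n-y)=\frac{n(n+1)}2-\frac{y(y+1)}2 .
\]
Also, $N\ge g(r)-s$ means that
\begin{equation}\label{slack}
n(n+1)/2-N\le s(s+3)/2 .
\end{equation}
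Hence $y(y+1)\le s(s+3)+4n$, and so $y\le s+1+2\sqrt n$. This is the first assertion of (iii). It says that $\codim\E\ge(r-1-2\sqrt n)N$, which implies the second assertion when $5r\ge2n$. When $5r<2n$ we use (i).

It remains to prove (ii). By (i) we may assume that $5r\ge2n$, so $N$ and $t$ have order $n^2$. By \eqref{slack} we have $s\ge n^{19/20}$. Put
\[
K=n/s\le n^{1/20},\quad \omega=\log n,\quad k=\lfloor s/4\rfloor,\quad p=r-k,\quad q=r+k .
\]
All implied constants are absolute, and $n$ is sufficiently large. Note that $K=o(s)$ and $K^2n=o(t)$. We assume that $\dim T<rt$ and reach a contradiction in five steps. The idea is that such a deficit forces relations inside many small sets $S(u_i)$, and that these relations contribute more to $T$ than the deficit saves.

\medskip
(I). \emph{We have $z=O(K^2n)$ and $\nu_q=O(K^2n)$. Moreover, the subspace}
\[
R=\spn\{u:\dim C_{Z(u)}\ge t/2\}
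\]
\emph{has dimension at most $r+O(K)$.}

Put $\alpha_j=g(h_j)-|G_j|\ge0$ and $\beta_j=N-|G_j|\ge0$. The mean of the $h_j$ is less than $r$, and $g$ is concave and increasing on $[0,n]$. By Lemma \ref{count}, the mean of the $\alpha_j$ is at most $g(r)-t\le3n$, and the mean of the $\beta_j$ is at most $2n$. Fix $l$ with $\alpha_l+\beta_l\le5n$. We use the inequality
\[
g(x+b)-g(x)\ge b(n-x)/2\qquad(0\le b\le n-x).
\]
Since $g(h_l)\le N+5n\le g(r)+5n$, it gives $h_l\le r+10K$. For $b_j=\dim(U_j+U_l)-h_l$ it gives
\begin{align*}
b_j(n-h_l)/2&\le\dim(U_jH+U_lH)-\dim U_lH\\
&=g(h_j)-\dim(U_jH\cap U_lH)\\
&\le g(h_j)-|G_j\cap G_l|\le\alpha_j+\beta_l .
\end{align*}
Therefore $\sum_jb_j=O(Kn^2)$.

Suppose that $m$ independent vectors $u$ all satisfy $\dim C_{Z(u)}\ge L$. Among them we can select at least $m-h_l$ that are independent modulo $U_l$. By (P1), each of these lies in at least $L$ of the spaces $U_j$, while $U_j$ contains at most $b_j$ of them. Thus $(m-h_l)L\le\sum_jb_j$. Applying this to $w_1,\dots,w_q$ with $L=\nu_q$ gives the bound for $\nu_q$. Taking $L=t/2$ gives the bound for $\dim R$.

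Every row of a matrix in $T_0$ belongs to $C_0$. So $(T_0)_{(j)}$ vanishes unless $j$ is one of the $z$ pivots of $C_0$, and it always has dimension at most $h_j\le h_l+b_j$. By \eqref{T0}, $(r+s/2-h_l)z\le\sum_jb_j$. This gives the bound for $z$.

\medskip
(II). \emph{Choice of a subspace $V$ and an index set $I$.}

For a subspace $V\subseteq H$, let $T^V$ be the image of $T$ in $(H/V)\otimes C$, and let $\Delta(V)=\dim T^V$. Put $\theta_0=t-z-\nu_p$. Lemma \ref{pairing}, used for $\kappa\le k$, gives
\[
\sum_{a\le q}\gamma_a\ge p\nu_p+k(t-z)=r(t-z)-p\theta_0 .
\]
By \eqref{graded} and our assumption, $sz/2+\sum_{a>q}\gamma_a<p\theta_0$. Hence $\theta_0\ge1$ and
\[
\Delta(W_q)\le sz+\sum_{a>q}\gamma_a\le2n\theta_0 .
\]
Lemma \ref{pairing}(iii) with $\kappa=k+1$ shows that $\theta_0\le\nu_{q+1}=O(K^2n)$. So, for $\theta=\min\{\theta_0,s/4\}$, we have
\begin{equation}\label{Delta}
\Delta(W_q)=O(K^3n\theta).
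\end{equation}

Choose $V\supseteq W_q$ that minimizes $\Delta(V)+\omega K^4\theta\dim V$. By \eqref{Delta} we have $\dim V=q+O(s/\omega)$. By minimality,
\begin{equation}\label{minimal}
\Delta(V)-\Delta(V')\le\omega K^4\theta\dim(V'/V)\qquad\text{for all }V'\supseteq V .
\end{equation}
Let $I\subseteq[N]$ be maximal such that the forms $u_iv_i$, $i\in I$, are independent modulo $W_pH+VV$. Since $N-g(p)\ge(k-1)s$, formula \eqref{monomials} gives
\[
|I|\ge(k-1)s-\binom{\dim V-p+1}2=\Big(\frac18-o(1)\Big)s^2\ge\frac{s^2}{10}.
\]

Let $i\in I$. Neither factor of $u_iv_i$ lies in $W_p$, and we may name the factors so that $v_i\notin V$. Then $\nu(v_i)\le\nu_q$. By \eqref{sum} and Step (I),
\[
|Z(u_i)|\ge\dim C_{Z(u_i)}\ge\nu(u_i)\ge t-z-\nu_q=N-O(K^2n).
\]
In particular $u_i\in R$, and $u_i\in W_q$ because $\nu(u_i)>\nu_q$. On the other hand $\nu(u_i)\le\nu_p$, so \eqref{nullity} gives $\dim\bar C_{S(u_i)}\ge\theta_0$. Thus
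\begin{equation}\label{ui}
u_i\in R\cap V,\quad |S(u_i)|=O(K^2n),\quad \dim\bar C_{S(u_i)}\ge\theta\qquad(i\in I).
\end{equation}
Independence modulo $VV$ also shows that, for subspaces $A\subseteq V\subseteq V'$,
\begin{equation}\label{box}
|\{i\in I:u_i\in A,\ v_i\in V'\}|\le\dim A\cdot\dim(V'/V).
\end{equation}

\medskip
(III). \emph{For every $J\subseteq[N]$, the vectors $u\in R$ with $|S(u)\setminus J|<n-s/4$ span a subspace $R_J$ of dimension $O((n+|J|)/s)$.}

By \eqref{nullity}, each of the $N$ forms $u_iv_i$ has a factor in $R$. So the evaluation map $RH\to\R^N$ is onto. By Step (I), its kernel has dimension $\sigma=g(\dim R)-N=O(Ks)=O(n)$.

Let $x_1,\dots,x_m\in R$ be independent. The forms in $\sum_ax_aH$ vanish at $f_j$ unless $j$ lies in one of the sets $S(x_a)$. Hence at least $g(m)-\sigma$ indices lie in one or more of these sets. Using the forms $x_ax_b$ with $a<b$ in the same way, we see that at least $\binom m2-\sigma$ indices lie in two or more of them. Since $g(m)+\binom m2=mn$, it follows that
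\[
\sum_{a=1}^m|S(x_a)\setminus J|\ge mn-2\sigma-2|J| .
\]
If every summand is less than $n-s/4$, then $m\le8(\sigma+|J|)/s$.

\medskip
(IV). \emph{Let $I'\subseteq I$ and $\mu\ge1$ satisfy $|I'|\ge\omega K\mu$. Suppose that each subspace $A\subseteq H$ contains $u_i$ for at most $\mu\dim A$ indices $i\in I'$. Then there are an ordering of $[N]$ and sets $I'_j\subseteq I'$, $j\in[N]$, such that $j$ is a pivot of $C_{S(u_i)}$ for all $i\in I'_j$, and}
\[
|I'_j|\le\omega K^3\mu,\qquad\sum_j|I'_j|\ge\theta|I'|/2 .
\]

Let $J$ consist of the indices that lie in $S(u_i)$ for more than $\omega K^3\mu$ values $i\in I'$. Order $[N]$ so that $J$ comes first. By \eqref{ui} we have $|J|=O(s|I'|/(\omega\mu))$. By Step (III), the number of $i\in I'$ with $u_i\in R_J$ is
\[
O(\mu K+|I'|/\omega)=O(|I'|/\omega),
\]
which is at most $|I'|/2$.

Take any other $i\in I'$ and put $S=S(u_i)$, so that $|S\setminus J|\ge n-s/4$. If $\rk(S\cap J)\le s/2$, then $C_{S\cap J}\subseteq C_0$, and \eqref{ui} gives $\dim C_S-\dim C_{S\cap J}\ge\theta$. If $\rk(S\cap J)>s/2$, then
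\[
\dim C_S-\dim C_{S\cap J}=|S\setminus J|-\rk S+\rk(S\cap J)\ge s/4\ge\theta .
\]
By (P2), in both cases $C_S$ has at least $\theta$ pivots outside $J$. So we may take $I'_j=\emptyset$ for $j\in J$, and for $j\notin J$ we let $I'_j$ consist of all $i\in I'$ such that $j$ is a pivot of $C_{S(u_i)}$.

\medskip
(V). \emph{The contradiction.}

Since $\dim(H/V)\le s$, \eqref{box} allows us to apply Step (IV) to $I$ with $\mu=s$. We obtain an ordering and sets $I_j$. Put $V_j=V+\spn\{v_i:i\in I_j\}$. By \eqref{nullity} we have $v_i\otimes C_{S(u_i)}\subseteq T$, so (P1) gives $V_j/V\subseteq(T^V)_{(j)}$. Hence
\[
\sum_j\dim(V_j/V)\le\Delta(V)\le\Delta(W_q)=O(K^3n\theta),\qquad\sum_j|I_j|\ge\frac{\theta s^2}{20}.
\]
Moreover $V_j\ne V$ whenever $I_j\ne\emptyset$. So there is an index $j$ such that $b=\dim(V_j/V)\ge1$ and $|I_j|\ge c\,bn/K^5$, where $c>0$ is absolute. As $|I_j|\le\omega K^2n$, we have $b=O(\omega K^7)$.

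By \eqref{box}, the vectors $u_i$, $i\in I_j$, span a space of dimension at least $cn/K^5$. Let $I'\subseteq I_j$ index a basis of it. Since $cn/K^5\ge\omega K$, Step (IV) applies to $I'$ with $\mu=1$. In the resulting new ordering, the spaces $C_{S(u_i)}$, $i\in I'$, together have at least $\theta|I'|/(2\omega K^3)$ distinct pivots.

For each of these pivots choose $i\in I'$ and $\xi\in C_{S(u_i)}$ whose last nonzero entry is at that pivot. The tensors $(v_i+V)\otimes\xi$ have their last nonzero entries in different positions, so they are independent. They belong to $T^V$, and they lie in the kernel of the surjection $T^V\to T^{V_j}$. By \eqref{minimal},
\[
\frac{c\,\theta n}{2\omega K^8}\le\Delta(V)-\Delta(V_j)\le\omega K^4\theta b=O(\omega^2K^{11}\theta).
\]
Thus $n=O(\omega^3K^{19})=O(n^{19/20}\log^3n)$, which is false for large $n$. Therefore $\dim T\ge rt$, and (ii) is proved.
\end{proof}

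\begin{coro}
If $n\to\infty$ and $N/n^2\to\alpha$ through admissible lengths, then
\[
n^{-3}\dim\E\to\alpha\sqrt{1-2\alpha}.
\]
The limit is largest at $\alpha=1/3$, where it equals $1/(3\sqrt3)$.
\end{coro}

\begin{proof}
By Theorems \ref{construction} and \ref{main}(iii), $sN\le\dim\E\le(s+1+2\sqrt n)N$. Also $N=(n^2-s^2)/2+O(n)$, so $s/n\to\sqrt{1-2\alpha}$.
\end{proof}

For $N=n(n+1)/2$, Lemma \ref{basic} identifies the frames in $\E$, viewed as point sets in projective space, with the sets that satisfy the geometric characterization of Chung and Yao for quadratic interpolation \cite{CY,deBoor}. At this length our results give only $2n^2-n\le\dim\E=O(n^{5/2})$.

\medskip
\noindent{\bfseries Question.} Does \eqref{formula} hold for every admissible length? In particular, is the dimension equal to $2n^2-n$ when $N=n(n+1)/2$?

\section{Maximal Phase-retrievable Subspaces with respect to frames}

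Now let $\F$ be any frame for $H=\R^n$. An $\F$-PR subspace is \emph{maximal} if no other $\F$-PR subspace contains it. Let $\Sigma(\F)$ be the set of dimensions of the maximal $\F$-PR subspaces, and put $\rho(x)=\rk S(x)$. For a basis, $\rho(x)$ is the support size used in \cite[Section 4]{HJLS}. The following theorem extends the results of that section to all frames, by the same method of generic extension.

\begin{theo}\label{extension}
Let $M\ne\{0\}$ be an $\F$-PR subspace. The largest dimension of an $\F$-PR subspace containing $M$ is the minimum of $d(\F)$ and the numbers $\rho(x)$, $0\ne x\in M$. Consequently
\[
\Sigma(\F)=\big\{\min\{\rho(x),d(\F)\}:0\ne x\in H\big\}.
\]
\end{theo}

\begin{proof}
Write $A_\Lambda=\F_\Lambda^\perp$. By Lemma \ref{basic}(i), a subspace is an $\F$-PR subspace if and only if, for each $\Lambda$, it meets $A_\Lambda$ or $A_{\Lambda^c}$ trivially. So its dimension is at most $d(\F)$. By the same lemma, its dimension is at most $\rho(x)$ for each of its nonzero vectors $x$.

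Suppose that $k=\dim M$ is less than the stated minimum. Then every partition of $[N]$ into two parts has a part $\Lambda$ with $\rk\Lambda>k$ and $M\cap A_\Lambda=\{0\}$. Indeed, if $M$ meets both orthogonal complements trivially, this follows from $d(\F)>k$. If $0\ne x\in M\cap A_{\Lambda^c}$, then $M\cap A_\Lambda=\{0\}$ and $\rk\Lambda\ge\rho(x)>k$.

Choose $y$ outside the finitely many proper subspaces $M+A_\Lambda$ with $\rk\Lambda>k$. Then $(M+\R y)\cap A_\Lambda=M\cap A_\Lambda$ for all these $\Lambda$, so $M+\R y$ is an $\F$-PR subspace of dimension $k+1$. We can make the choice so that the process continues. Let $k^*$ be the stated minimum. The argument above shows that each partition has a part $\Lambda$ with $\rk\Lambda\ge k^*$ and $M\cap A_\Lambda=\{0\}$. This property passes to $M+\R y$, so we may repeat the step until the dimension is $k^*$. The formula for $\Sigma(\F)$ follows because every line is an $\F$-PR subspace.
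\end{proof}

In contrast with the case of a basis, $\Sigma(\F)$ need not be an interval. The next theorem determines how many dimensions can be prescribed freely.

\begin{theo}\label{sets}
Let $m\ge1$, and let $k_1<\dots<k_{m+1}$ be positive integers.

(i) If $m\le k_1$, then $\Sigma(\F)=\{k_1,\dots,k_{m+1}\}$ for some frame $\F$ for $\R^n$, where $n=k_{m+1}+m$.

(ii) If $m>k_1$ and $k_{l+1}>2k_l$ for all $l\le m$, then no frame for any $\R^n$ has $\Sigma(\F)=\{k_1,\dots,k_{m+1}\}$.
\end{theo}

\begin{proof}
(i) Let $e_1,\dots,e_n$ be the standard basis. Put $V_l=\spn\{e_l,\dots,e_{k_l}\}$ for $l\le m$, and $V_{m+1}=\spn\{e_{m+1},\dots,e_n\}$. Let $\F$ be the union of phase-retrievable frames for these $m+1$ spaces. One part of any partition contains a spanning set of $V_{m+1}$, so $d(\F)\ge k_{m+1}$. Separating the last frame from the others shows that equality holds.

By Lemma \ref{basic}(i), $\spn\F_{S(x)}$ is the sum of those $V_l$ that are not orthogonal to $x$. Let $l$ be the position of the last nonzero coordinate of $x$. If $l>m$, then $\rho(x)\ge k_{m+1}$. If $l\le m$, then $l\le k_1$, so the sum is $V_1+\dots+V_l$ and $\rho(x)=k_l$. Now apply Theorem \ref{extension}.

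(ii) Suppose that $\F$ is such a frame, so that $d(\F)=k_{m+1}$. By Theorem \ref{extension}, $\rho$ takes each value $k_l$ with $l\le m$, and it takes no value in $(k_l,2k_l]$. Since $\rho(x+y)\le\rho(x)+\rho(y)$, the sets $X_l=\{x:\rho(x)\le k_l\}$, $l\le m$, form a strictly increasing chain of nonzero subspaces. Hence $\dim X_m\ge m>k_1$.

Take $x$ with $\rho(x)=k_1$, and a nonzero $y\in X_m$ orthogonal to $\F_{S(x)}$. Then $\rho(y)=k_l$ for some $l\le m$, and $S(x+y)$ is the disjoint union of $S(x)$ and $S(y)$. The vector $x$ is orthogonal to $\F_{S(y)}$ but not to $\F_{S(x)}$. Therefore $k_l<\rho(x+y)\le k_l+k_1\le2k_l$, a contradiction.
\end{proof}

Finally, we answer the question that closes \cite[Section 3]{HJLS}. The general construction given there reaches the length $k(k+1)/2+(n-k)(n-k+1)/2$.

\begin{prop}
Let $n/2\le k\le n$ be an integer. The greatest length of a frame $\F$ for $\R^n$ with the exact PR-redundancy property and $d(\F)=k$ is
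\[
n(n+1)/2-(n-k)^2 .
\]
\end{prop}

\begin{proof}
Given such a frame, choose $\Lambda$ with $\rk\Lambda\le k$ and $\rk\Lambda^c\le k$. The spaces $A=\F_\Lambda^\perp$ and $B=\F_{\Lambda^c}^\perp$ meet trivially, so $\dim AB\ge(n-k)^2$. The evaluation map from quadratic forms to $\R^N$ vanishes on $AB$, and it is onto by Lemma \ref{basic}(ii). This gives the upper bound.

For the example, take all the vectors $e_a$, together with those $e_a+e_b$, $a<b$, for which $b\le k$ or $a>n-k$. Exactly $(n-k)^2$ pairs are omitted. On this frame the form $x_ax_b$ is nonzero only at $e_a+e_b$, and the form $x_a(x_a-\sum_{b\ne a}x_b)$ is nonzero only at $e_a$. So the frame has the exact PR-redundancy property.

Each vector is supported in the first $k$ or in the last $k$ coordinates, which gives $d(\F)\le k$. The vectors supported in the first $k$ coordinates form a phase-retrievable frame for $\R^k$, because their squared measurements determine all the products $x_ax_b$ with $a,b\le k$. By Proposition \ref{CP}, $d(\F)\ge k$.
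\end{proof}

\end{document}
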